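\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\let\hat\widehat
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\act}{\mathtt{act}}
\newcommand{\arev}{\alpha_{\mathrm{rev}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Sample Complexity Bound for\\ Partially-Observable Sequential Teams and Games}
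\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{information structure} of a sequential decision-making problem records which past variables each variable depends on. Altabaa and Yang bounded the number of episodes needed to learn a team or a game in terms of this structure. Their main theorem is a guarantee for an upper-confidence-bound algorithm on well-conditioned generalized predictive state representations.

In this paper, we give a short, self-contained proof of that theorem, for the same algorithm and with a slightly smaller bound. The central step is a simulation lemma that holds up to an arbitrary stopping time, for any two models that nearly agree on the data. Applied in one direction, it shows that the algorithm is correct when it stops. Applied in the other, it shows that the algorithm stops soon. The bounds for teams and games in terms of their information structure follow.
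\end{abstract}

\section{Introduction}

In a sequential decision-making problem, each variable is directly influenced by some of the variables that precede it. The list of these dependencies is the \textit{information structure}, a basic object in decentralized control \citep{witsenhausen}. \citet{AY} showed that it also governs the cost of reinforcement learning. Suppose that a set of variables with few joint values separates the past from the future, and that the next few observations are informative about it. Then a near-optimal team policy, or an approximate equilibrium, can be learned from polynomially many episodes.

Their result rests on a theorem about predictive state representations (PSRs) in which observations and actions come in any order. The theorem appears in Section~5 of the arXiv version, to which all our pointers refer. It says that a specific upper-confidence-bound (UCB) algorithm learns the law of the trajectory under every policy, to accuracy $\epsilon$, from
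\begin{equation}\label{eq:AY}
\tilde O\left(\Big(r+\frac{Q^2H}{\gamma^2}\Big)\frac{r\,d\,H^3A^2Q^4\beta}{\gamma^4\epsilon^2}\right)
\end{equation}
episodes. Here $H$ is the horizon, $r$ the rank of the dynamics, $d$ the number of core tests, $Q$ the number of their action sequences, $A$ the number of actions, $\gamma$ the conditioning parameter, and $\beta$ a log-covering number.

We give a simpler proof of this theorem. The whole argument, including the analysis of maximum likelihood estimation (MLE), is in Appendix~\ref{app:main}. It uses only linear algebra and the inequalities of Markov and Cauchy--Schwarz.

\subsection{Overview of contributions and proof ideas}

\subsubsection*{One simulation lemma, used twice}

The algorithm explores with a bonus built from \emph{estimated} features, which change in every round. Progress can be counted only in the \emph{true} features, which do not. To connect the two, the existing proof bounds the error of the PSR operators twice, once with empirical and once with population covariances. It then compares the estimated and true elliptical norms, and concludes with two uses of the elliptical potential lemma and the Azuma--Hoeffding inequality. It also imports three propositions on MLE.

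Our proof replaces these steps by three.
\begin{enumerate}
\item One exponential moment shows that the estimate and the truth make similar predictions at the sampled histories (Lemma~\ref{lem:mle}). This relation is symmetric in the two models.
\item For any two models so related, the error accumulated \emph{up to a stopping time} is bounded by the elliptical widths of either model up to that time (Lemma~\ref{lem:sim}). Stopping when the bonus saturates shows that the bonus is a UCB. Exchanging the models, and stopping at the first large estimated width, shows that a large bonus forces a large true width.
\item A large true width makes the reciprocal of a determinant contract in expectation. The determinant is bounded, so the algorithm must stop.
\end{enumerate}

\subsubsection*{The full statement}

The stopping times also settle two points in the original argument. Its Appendix~E.3 bounds the error by the unclipped bonus and then passes to the smaller, clipped one. Lemma~\ref{lem:bonus}(a) works with the clipped bonus directly. The estimate in its Appendix~E.4 yields \eqref{eq:AY} as a bound on rounds, each of which costs $H$ episodes. Lemma~\ref{lem:bonus}(b) saves this factor, so we obtain \eqref{eq:AY} for episodes. In fact the summand $r$ in the parentheses can be dropped, and the initial prediction vector need not be known.

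\subsection{Related Work}

\textbf{Confidence bounds for PSRs.} PSRs are due to \citet{littman}, following \citet{jaeger}. The closest earlier work is \citet{HLY}, who designed the algorithm for alternating observations and actions and whose proof \citet{AY} adapt. The plan of controlling conditional laws at sampled histories, and then relating the estimated bonus to the true features, is theirs. Our contribution is a shorter way to carry it out.

\textbf{Other algorithms under partial observations.} \citet{LCSJ}, \citet{zhan}, \citet{LNSJ} and \citet{CBM} learn revealing POMDPs or PSRs by optimizing over, or sampling from, a class of models. Their analyses combine an operator decomposition with an eluder-type or decoupling argument. The rates of \citet{CBM} are sharper than \eqref{eq:AY}, but these results do not cover an algorithm that plans in one fitted model with an explicit bonus. We take from this line of work the telescoping of operators, the well-conditioning assumption \citep{LNSJ}, the policy norm \citep{CBM}, and the pseudo-inverse construction in Proposition~\ref{prop:info}, which \citet{AY} extended to information structures.

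\textbf{Classical tools.} Stopping a simulation argument on leaving the well-explored region goes back to \citet{KS}, and \citet{kakade} prove an optional-stopping simulation lemma for nonlinear control. Moments of square-root likelihood ratios over brackets are standard \citep{WS}. Ridge representations and determinant potentials come from linear bandits \citep{dani,abbasi}. Lemma~\ref{lem:bonus}(b) follows the usual proof of Doob's maximal inequality. The covering bound is known \citep{LNSJ,AY}, and we reprove it with the barycentric spanners of \citet{AK}.

\subsection{Notation}

For a positive definite matrix $U$, let $\norm{z}_U=(z^\top Uz)^{1/2}$. As in \citet{AY}, distance between distributions is measured by $\norm{\cdot}_1$, with no factor $1/2$. The pseudo-inverse of $G$ is $G^+$, and $\tilde O$ hides logarithmic factors.

\section{Sequential Decision-Making Problems and Generalized PSRs}\label{sec:prelim}

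In this section, we recall the setting in a form that refers only to trajectory probabilities.

\subsection{Models and Policies}

An episode is a sequence $(x_1,\dots,x_H)$ with $x_h$ in a finite set $\bbX_h$. Each time is designated in advance as an observation or an action. Let $A$ be the largest size of an action space and $X=\max_h|\bbX_h|$. The histories at time $h$ form the set $\bbH_h=\prod_{s\le h}\bbX_s$, and the futures form $\bbF_h=\prod_{s>h}\bbX_s$. We write $\tau_h=(x_1,\dots,x_h)$.

A \emph{model} $\theta$ gives the law of each observation given the past, and $p_\theta(\tau_h)$ is the product of these probabilities along $\tau_h$. A \emph{policy} $\pi$ does the same for actions, with product $\pi(\tau_h)$. Together they induce the law $\bbP_\theta^\pi(\tau_h)=\pi(\tau_h)p_\theta(\tau_h)$, with expectation $\bbE_\theta^\pi$. A random mixture of policies is again a policy, with the averaged weights.

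For $\tau\in\bbH_h$, we call $p_\theta(\tau,\cdot)\in\bbR^{\bbF_h}$ a \emph{row} at time $h$. Set $p_\theta(\cdot\mid\tau)=p_\theta(\tau,\cdot)/p_\theta(\tau)$, or $0$ if $p_\theta(\tau)=0$. The \emph{rank} of $\theta$ is the maximum over $h$ of the dimension spanned by the rows at time $h$. For $f\in\bbR^{\bbF_h}$ and a policy $\pi$ for the times after $h$, define
\[
\norm{f}_\pi=\sum_{\omega\in\bbF_h}\pi(\omega)|f(\omega)|,\qquad \norm{f}=\max_\pi\norm{f}_\pi .
\]
In particular, $\norm{p_\theta(\cdot\mid\tau)}\le1$.

\subsection{Core Tests and Well-Conditioning}

For each $h$ the learner knows a nonempty set $\bbQ_h$ of \emph{tests}. These are initial segments of futures, none a prefix of another, such as a set of full futures or of $m$-step futures. The set $\bbQ_H$ holds only the empty test. Let $\act(q)$ be the sequence of actions in $q$, and put $d=\max_h|\bbQ_h|$ and $Q=\max_h|\act(\bbQ_h)|$.

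For an action sequence $a$, let $\pi_a$ be the policy that plays $a$ and afterwards acts uniformly. Define the linear map $T_h:\bbR^{\bbF_h}\to\bbR^{\bbQ_h}$ by
\[
(T_hf)(q)=\sum_{\omega\text{ extends }q}\pi_{\act(q)}(\omega)f(\omega).
\]
The \emph{prediction feature} $\bar\psi_\theta(\tau)=T_h\,p_\theta(\cdot\mid\tau)$ lists the probabilities of the tests after $\tau$ when their actions are executed. Each future extends at most one test, so
\begin{equation}\label{eq:T}
\norm{T_hf}_1\le\sum_{a\in\act(\bbQ_h)}\norm{f}_{\pi_a}\le Q\norm{f}.
\end{equation}

\begin{definition}[$\gamma$-well-conditioned generalized PSR]\label{def:wc}
A model $\theta$ is $\gamma$-well-conditioned if for each $0\le h\le H$ there is a linear map $L_h:\bbR^{\bbQ_h}\to\bbR^{\bbF_h}$ such that $L_hT_h$ fixes every row of $\theta$ at time $h$, and $\norm{L_hz}\le\norm{z}_1/\gamma$ for all $z$.
\end{definition}

In the notation of \citet{AY}, $(L_hz)(\omega)=m_h(\omega)^\top z$. Definition~\ref{def:wc} is the first of their two conditioning requirements, over the range of $h$ in which their proof invokes it. Like \citet{HLY}, we do not need the second. The definition implies that the rank is at most $d$, and the case $h=H$ implies $\gamma\le1$.

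An \emph{optimistic $\varepsilon_0$-cover} of a class $\Theta$ is a set of functions on $\bbH_H$ that contains, for each $\theta\in\Theta$, some $g\ge p_\theta$ with $\norm{g-p_\theta}_1\le\varepsilon_0$. Let $N(\varepsilon_0)$ be the least size of such a cover.

\begin{proposition}[Covering number]\label{prop:cover}
If all models in $\Theta$ have rank at most $r$ and $\varepsilon_0\le1$, then $\log N(\varepsilon_0)\le r^2XH\log\big(6H(rX)^H/\varepsilon_0\big)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

\section{Information Structure Controls Rank and Conditioning}\label{sec:info}

A \emph{partially-observable sequential team} (POST) or \emph{game} (POSG) has finite-valued variables $Y_1,\dots,Y_n$ with information sets $\calI_t\subset\{1,\dots,t-1\}$. Each $Y_t$ is either a system variable, drawn from a fixed kernel given $(Y_s)_{s\in\calI_t}$, or an action. The learner sees a subsequence $x_h=Y_{t(h)}$, $h=1,\dots,H$, which includes the actions and their information sets. This defines a model in the sense of Section~\ref{sec:prelim}. A policy is \emph{admissible} if each action uses only its information set. During learning, any policy may be run. A team shares one known reward $R:\bbH_H\to[0,1]$, while in a game each agent has its own.

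Let $\calG^\dagger$ be the directed graph with an edge $s\to t$ whenever $Y_t$ is a system variable and $s\in\calI_t$. Let $\calI_h^\dagger\subset\{1,\dots,t(h)\}$ be a minimal set that $d$-separates, in $\calG^\dagger$, the past observables outside it from the future observables. The \emph{information-structural state} is $I_h^\dagger=(Y_s)_{s\in\calI_h^\dagger}$. Write $\mathbb I_h^\dagger$ for its space of values and $S=\max_h|\mathbb I_h^\dagger|$.

Let $J_h$ be the matrix whose $(\omega,i)$ entry is the probability of the observations in $\omega\in\bbF_h$, given $I_h^\dagger=i$, when the actions in $\omega$ are executed. For definiteness, earlier actions are uniform. If $i$ has probability zero, its column may be any model of the future.

\begin{definition}[Weakly revealing]
Take $\bbQ_h=\prod_{h<s\le\min(h+m,H)}\bbX_s$. The POST or POSG is $\arev$-robustly $m$-step $\calI^\dagger$-weakly revealing if, for $1\le h<H-m$, the matrix $G_h=T_hJ_h$ has full column rank and least singular value at least $\arev$.
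\end{definition}

\begin{proposition}[Rank and conditioning; \citealp{AY}]\label{prop:info}
Every POST or POSG has rank at most $S$. If it is $\arev$-robustly $m$-step $\calI^\dagger$-weakly revealing, then it is $\gamma$-well-conditioned with $\gamma=\min\{1,\arev/\sqrt S\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

Since $\gamma\le1$ always holds, the value $\gamma=\arev/\sqrt S$ used by \citet{AY} presupposes $\arev\le\sqrt S$. We adopt this normalization, lowering $\arev$ if necessary.

\section{Sample Complexity in the Team Setting}\label{sec:team}

In this section, we state the algorithm and the main theorem. Let $\Theta$ be a class of $\gamma$-well-conditioned models that contains the true model $\theta^*$, and let $r$ be the rank of $\theta^*$. For $0\le h<H$, let $u_h$ be the uniform mixture of the policies $\pi_a$ over
\[
a\in\bbQ_h^{\exp}=\act(\bbX_{h+1}\times\bbQ_{h+1})\cup\act(\bbQ_h).
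\]
Note that $|\bbQ_h^{\exp}|\le2AQ$.

\begin{algo}[MLE with UCB exploration; \citealp{HLY,AY}]\label{alg}
Start from any policy $\pi^0$. In round $k=1,\dots,K$:
\begin{enumerate}
\item For each $h=0,\dots,H-1$, run a fresh episode that follows $\pi^{k-1}$ through time $h$ and $u_h$ afterwards. Record its history $\tau_h^k\in\bbH_h$ and its future $\omega_h^k\in\bbF_h$.
\item Let $\Theta^k$ be the set of $\theta\in\Theta$ with $\bbP_\theta^{\pi^{i-1}}(\tau_h^i)\ge p_{\min}$ for all $h$ and $i\le k$. Choose any $\hat\theta\in\Theta^k$ whose log-likelihood $\sum_{h}\sum_{i\le k}\log p_\theta(\tau_h^i,\omega_h^i)$ is within $\beta$ of the supremum over $\Theta^k$. If $\Theta^k$ is empty, choose any $\hat\theta\in\Theta$.
\item With $\hat U_h=\lambda I+\sum_{i\le k}\bar\psi_{\hat\theta}(\tau_h^i)\bar\psi_{\hat\theta}(\tau_h^i)^\top$, define the bonus
\[
b(\tau_H)=\min\Big\{1,\ \alpha\Big(\sum_{h<H}\norm{\bar\psi_{\hat\theta}(\tau_h)}_{\hat U_h^{-1}}^2\Big)^{1/2}\Big\}.
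\]
\item Let $\pi^k$ maximize $\bbE_{\hat\theta}^\pi[b]$. If the maximum is at most $\epsilon/4$, stop, and return $\hat\theta$ together with an admissible policy that is optimal under $\hat\theta$.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and choose positive parameters with
\begin{gather*}
p_{\min}\le\frac{\delta}{3KH|\bbH_H|},\qquad \varepsilon_0\le\frac{p_{\min}}{KH},\qquad \beta\ge\log\frac{6KN(\varepsilon_0)}{\delta},\\
\frac{A^2\beta}{d}\le\lambda\le A^2Q^2\beta,\qquad
\alpha=\frac{2Q\sqrt{dH\lambda}}{\gamma^2}+\frac{24AQ\sqrt\beta}{\gamma}.
\end{gather*}
For a sufficiently large absolute constant $C$, suppose that
\[
K\ge K_0:=\left\lceil C\,\frac{r\,d\,H^3A^2Q^6\beta}{\gamma^6\epsilon^2}\,\log^3\frac{8KdHQ}{\gamma\epsilon\delta}\right\rceil .
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} stops after at most $HK_0$ episodes, the returned policy is $\epsilon$-optimal under $\theta^*$, and
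\[
\norm{\bbP_{\hat\theta}^\pi-\bbP_{\theta^*}^\pi}_1\le\epsilon\quad\text{for every policy }\pi.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Relation to the original statement]
Up to logarithms, $HK_0$ is the second summand of \eqref{eq:AY}. The regularizer of \citet{AY} equals
\[
\lambda=A^2Q\beta\max\big\{\gamma\sqrt{r/(dH)},\ Q/\sqrt d\big\},
\]
which lies in our range because $r\le d$ and $\gamma\le1$. The other parameters agree with theirs up to absolute constants. The threshold $\epsilon/4$ is that of their game algorithm, and that of their team algorithm run with accuracy $\epsilon/2$.
\end{remark}

\begin{corollary}[Teams]\label{cor:team}
In an $\arev$-robustly $m$-step $\calI^\dagger$-weakly revealing POST, Algorithm~\ref{alg} finds an $\epsilon$-optimal policy with probability at least $1-\delta$, using a number of episodes at most
\[
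\tilde O\left(\frac{S^6\,d\,H^6A^2X\,Q^6}{\arev^6\,\epsilon^2}\right).
\]
\end{corollary}
\begin{proof}
Let $\Theta$ consist of the $(\arev/\sqrt S)$-well-conditioned models of rank at most $S$. It contains $\theta^*$ by Proposition~\ref{prop:info}. Take $p_{\min}$ and $\varepsilon_0$ as large as allowed, so that Proposition~\ref{prop:cover} permits $\beta=\tilde O(S^2XH^2)$. Then $K_0$ is polylogarithmic in $K$, so a polynomial budget satisfies $K\ge K_0$. Apply Theorem~\ref{thm:main}.
\end{proof}

The corresponding term in the bound of \citet{AY} has $S^7$ in place of $S^6$.

\section{The Game Setting}

Exploration makes no use of rewards, so only the output of the algorithm needs to change.

\begin{theorem}[Games]
Let Algorithm~\ref{alg} return a Nash or coarse correlated equilibrium of $\hat\theta$. Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, it uses at most $HK_0$ episodes and returns an $\epsilon$-approximate equilibrium of $\theta^*$ of the same kind. For a weakly revealing POSG, the bound of Corollary~\ref{cor:team} applies.
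\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, each agent's value for each joint policy differs by at most $\epsilon/2$ between the two models. A deviation that gains nothing under $\hat\theta$ therefore gains at most $\epsilon$ under $\theta^*$. The count of episodes is unchanged.
\end{proof}

\section{Conclusion}

We derived both the correctness and the termination of UCB exploration in generalized PSRs from one stopped simulation lemma. This gives an elementary proof of the information-structural bounds for teams and games. As in the original theorem, the guarantee concerns samples only, and we make no claim about the cost of estimation or planning.

\appendix

\section{Proofs of Sections~\ref{sec:prelim} and~\ref{sec:info}}\label{app:structure}

These two propositions serve only to specialize Theorem~\ref{thm:main} to POSTs and POSGs.

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
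Among the rows of $\theta$ at time $h$, choose a basis of their span with maximal volume. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis. If $f$ is a row at time $h-1$, then $f(x,\cdot)$ is a row at time $h$. Expanding repeatedly and padding with zeros gives matrices $B_h(x)\in[-1,1]^{r\times r}$ with
\[
p_\theta(x_1,\dots,x_H)=e_1^\top B_1(x_1)\cdots B_H(x_H)e_1 .
\]
Here the basis row at time $H$, a number in $[0,1]$, is absorbed into $B_H$. Round all entries toward zero to multiples of $\zeta=\varepsilon_0/(2H(rX)^H)$. The right side has at most $r^H$ monomials of degree $H$, so it changes by at most $Hr^H\zeta$. Adding this amount to the rounded expression gives $g\ge p_\theta$ with $\norm{g-p_\theta}_1\le\varepsilon_0$. At most $(3/\zeta)^{r^2XH}$ functions arise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
We use the soundness of $d$-separation: if a law factorizes along a directed acyclic graph, then two sets of variables that are $d$-separated by a third are conditionally independent given it \citep{VP}. With independent uniform actions, the law of $(Y_t)$ factorizes along $\calG^\dagger$. Hence, whenever $p(\tau)>0$,
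\[
p(\cdot\mid\tau)=J_h\,\big(\bbP(I_h^\dagger=i\mid\tau)\big)_i .
\]
All rows at time $h$ thus lie in the range of $J_h$, and the rank is at most $S$.

Given $Y_1,\dots,Y_{t(h)}$, the remaining system kernels define a model of the future. Each column of $J_h$ is a mixture of models of the future, so $\norm{J_hy}\le\norm{y}_1$. For $1\le h<H-m$, put $L_h=J_hG_h^+$. Then $L_hT_hJ_h=J_h$, and
\[
\norm{L_hz}\le\norm{G_h^+z}_1\le\sqrt S\,\norm{G_h^+z}_2\le\sqrt S\,\norm{z}_1/\arev .
\]
For $h\ge H-m$, the map $T_h$ is the identity, and we take $L_h=I$. For $h=0<H-m$, take $L_0z=(\mathbf 1^\top z/|\act(\bbQ_0)|)\,p$. In these two cases $L_hT_h$ fixes the rows and $\norm{L_hz}\le\norm{z}_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Appendix~\ref{app:ops} records what we need from well-conditioning, and Appendix~\ref{app:mle} treats estimation. Appendix~\ref{app:sim} proves the simulation lemma, which Appendix~\ref{app:bonus} applies in both directions. Appendix~\ref{app:final} counts the rounds. We use $\gamma\le1\le\beta$ throughout, and abbreviate $p_{\theta^*}$ and $p_{\hat\theta}$ to $p^*$ and $\hat p$.

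\subsection{Reconstruction Operators}\label{app:ops}

For $\theta\in\Theta$ and $1\le h\le H$, let $\calR_h=L_hT_h$. At time $0$, fix $a\in\act(\bbQ_0)$ and let
\[
\calR_0f=\Big(\sum_\omega\pi_a(\omega)f(\omega)\Big)p_\theta ,
\]
so that $\calR_0$ sends every model to $p_\theta$. For $j>h$, we let $\calR_j$ act on $\bbR^{\bbF_h}$ by holding $x_{h+1},\dots,x_j$ fixed. Both $\calR_h$ and $\calR_{h+1}$ then fix the rows of $\theta$ at time $h$, and $\calR_H$ is the identity.

\begin{lemma}\label{lem:ops}
For $h<H$, $j\in\{h,h+1\}$ and $f\in\bbR^{\bbF_h}$,
\[
\norm{\calR_jf}\le\frac Q\gamma\min\big\{\norm{f},\ 2A\norm{f}_{u_h}\big\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:T}, or directly if $h=0$, we have $\gamma\norm{\calR_hf}\le\sum_{a\in\act(\bbQ_h)}\norm{f}_{\pi_a}$. Apply this at time $h+1$ to each $f(x,\cdot)$. Sum over $x$ if $h+1$ is an observation, and maximize over $x$ if it is an action. This bounds $\gamma\norm{\calR_{h+1}f}$ by
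\[
\sum_{a\in\act(\bbQ_{h+1})}\norm{f}_{\pi_a}\qquad\text{or}\qquad\max_x\sum_{a\in\act(\bbQ_{h+1})}\norm{f}_{\pi_{(x,a)}},
\]
respectively. Each of these sums runs over at most $Q$ distinct members of $\bbQ_h^{\exp}$. It is therefore at most $Q\norm{f}$, and also at most $|\bbQ_h^{\exp}|\,\norm{f}_{u_h}\le2AQ\norm{f}_{u_h}$.
\end{proof}

\subsection{MLE at the Sampled Histories}\label{app:mle}

Call two models $\theta,\theta'$ \emph{close} in round $k$ if
\begin{equation}\label{eq:close}
\sum_{h<H}\sum_{i\le k}\norm{p_\theta(\cdot\mid\tau_h^i)-p_{\theta'}(\cdot\mid\tau_h^i)}_{u_h}^2\le36\beta .
\end{equation}

\begin{lemma}\label{lem:mle}
With probability at least $1-2\delta/3$, the models $\hat\theta$ and $\theta^*$ are close in every round that is played.
\end{lemma}
\begin{proof}
An episode records a history of true probability below $p_{\min}$ with probability at most $|\bbH_H|p_{\min}$. So $\theta^*\in\Theta^k$ for all $k$, except with probability $\delta/3$.

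For distributions $P,P'$ with $\rho=\sum\sqrt{PP'}$, Cauchy--Schwarz gives Le Cam's inequality $\norm{P-P'}_1^2\le(2-2\rho)(2+2\rho)$. Hence $\rho\le\exp(-\norm{P-P'}_1^2/8)$. Fix $g$ in a smallest optimistic cover. For $\tau\in\bbH_h$, put
\[
g(\tau)=\norm{g(\tau,\cdot)}_{u_h},\qquad \Delta_g(\tau)=\norm{g(\tau,\cdot)/g(\tau)-p^*(\cdot\mid\tau)}_{u_h},
\]
with $\Delta_g(\tau)=0$ if $g(\tau)=0$. To an episode $(\tau,\omega)$ that switches from $\pi$ to $u_h$, attach
\[
Z=\sqrt{g(\tau,\omega)/p^*(\tau,\omega)}\ \exp\big(\Delta_g(\tau)^2/8\big).
\]
Condition on all earlier episodes. The bound on $\rho$ gives $\bbE[Z\mid\tau]\le\sqrt{g(\tau)/p^*(\tau)}$. By Cauchy--Schwarz,
\[
\bbE Z\le\Big(\sum_\tau\pi(\tau)g(\tau)\Big)^{1/2}\le\sqrt{1+\varepsilon_0}.
\]
Set $Z=1$ for episodes that are not played. The product of the $Z$'s over the first $k$ rounds has mean at most $(1+\varepsilon_0)^{KH/2}\le2$. By Markov's inequality and a union bound, it is at most $e^\beta$ for all $g$ and $k$, except with probability $\delta/3$.

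Suppose that neither exception occurs, and let $g$ cover $\hat\theta$. Summing over the data, we have $\sum\log(g/p^*)\ge\sum\log(\hat p/p^*)\ge-\beta$, because $\theta^*\in\Theta^k$. Thus $\sum\Delta_g^2\le12\beta$. At each sampled history $\hat p(\tau)\ge p_{\min}$, so
\[
\norm{g(\tau,\cdot)/g(\tau)-\hat p(\cdot\mid\tau)}_{u_h}\le\frac{2\norm{g(\tau,\cdot)-\hat p(\tau,\cdot)}_{u_h}}{\hat p(\tau)}\le\frac{2\varepsilon_0}{p_{\min}}\le\frac2{KH}.
\]
By the triangle inequality, the left side of \eqref{eq:close} is at most $(\sqrt{12\beta}+2)^2\le36\beta$.
\end{proof}

\subsection{A Stopped Simulation Lemma}\label{app:sim}

Fix a round $k$. For a model $\theta$ and a regularizer $\mu>0$, define the \emph{widths}
\[
w_h(\tau_h)=\norm{\bar\psi_\theta(\tau_h)}_{U_h^{-1}},\qquad U_h=\mu I+\sum_{i\le k}\bar\psi_\theta(\tau_h^i)\bar\psi_\theta(\tau_h^i)^\top .
\]
Let $\kappa(\mu)=Q\sqrt{dH\mu}/\gamma^2+12AQ\sqrt\beta/\gamma$, so that $\alpha=2\kappa(\lambda)$. A \emph{stopping time} is a map $\sigma:\bbH_H\to\{0,\dots,H\}$ such that $\tau_h$ determines whether $\sigma=h$. Write $[\sigma]$ for the set of histories at which it stops, and $|\tau|$ for the length of $\tau$.

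\begin{lemma}\label{lem:sim}
Let $\theta,\theta'\in\Theta$ be close, with probabilities $p,p'$. Let $w_h$ be the widths of $(\theta,\mu)$, and let $\calR'_h$ be the operators of $\theta'$.
\begin{enumerate}
\item[(a)] There are $\kappa_h\ge0$ with $\sum_{h<H}\kappa_h^2\le\kappa(\mu)^2$ such that the following holds. For every $h<H$ and $\tau\in\bbH_h$, some $c\in\bbR^k$ with $\norm{c}_2\le w_h(\tau)$ satisfies
\[
\Big\lVert\calR'_j\,p(\cdot\mid\tau)-\sum_{i\le k}c_i\,p'(\cdot\mid\tau_h^i)\Big\rVert\le\kappa_hw_h(\tau)\qquad\text{for both }j=h\text{ and }j=h+1.
\]
\item[(b)] For every policy $\pi$ and stopping time $\sigma$,
\[
\sum_{\tau\in[\sigma]}\pi(\tau)\,\norm{p'(\tau,\cdot)-\calR'_{|\tau|}\,p(\tau,\cdot)}\le2\kappa(\mu)\,\bbE_\theta^\pi\Big[\Big(\sum_{h<\sigma}w_h^2\Big)^{1/2}\Big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $v=U_h^{-1}\bar\psi_\theta(\tau)$ and $c_i=\bar\psi_\theta(\tau_h^i)^\top v$. Expanding $U_hv$ and $v^\top U_hv$ gives
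\[
\bar\psi_\theta(\tau)=\mu v+\sum_ic_i\bar\psi_\theta(\tau_h^i),\qquad \mu\norm{v}_2^2+\norm{c}_2^2=w_h(\tau)^2 .
\]
Apply the map $L_h$ of $\theta$ to the first identity. Then apply $\calR'_j$, which fixes the rows of $\theta'$. With $f_i=p(\cdot\mid\tau_h^i)-p'(\cdot\mid\tau_h^i)$, the result is
\[
\calR'_j\,p(\cdot\mid\tau)-\sum_ic_i\,p'(\cdot\mid\tau_h^i)=\mu\,\calR'_jL_hv+\sum_ic_i\,\calR'_jf_i .
\]
By Lemma~\ref{lem:ops}, the bound $\norm{L_hv}\le\sqrt d\,\norm{v}_2/\gamma$, and Cauchy--Schwarz, the right side has norm at most
\[
\frac{Q\sqrt d}{\gamma^2}\,\mu\norm{v}_2+\frac{2AQ}\gamma\sum_i|c_i|\,\norm{f_i}_{u_h}\le\kappa_hw_h(\tau),\qquad
\kappa_h^2:=\frac{\mu dQ^2}{\gamma^4}+\frac{4A^2Q^2}{\gamma^2}\sum_i\norm{f_i}_{u_h}^2 .
\]
Closeness gives $\sum_h\kappa_h^2\le\kappa(\mu)^2$.

(b) Neither side depends on what $\pi$ does after $\sigma$. We may therefore assume that, after each $\tau\in[\sigma]$, it attains the maximum in the norm on the left. Let $g_h=\calR'_hp$, a function on $\bbH_H$. Since $g_0=p'$, the left side equals $\sum_{\tau_H}\pi(\tau_H)|g_0(\tau_H)-g_\sigma(\tau_H)|$. By telescoping, this is at most
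\[
\sum_{h<H}\ \sum_{\tau_h:\,\sigma>h}\pi(\tau_h)\,p(\tau_h)\,\norm{(\calR'_{h+1}-\calR'_h)\,p(\cdot\mid\tau_h)}\le\bbE_\theta^\pi\sum_{h<\sigma}2\kappa_hw_h ,
\]
where we subtracted the two cases of (a). Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Two Bounds for the Bonus}\label{app:bonus}

From now on let $\mu=\gamma^2/(dH)$. Let $\hat w_h$ be the widths of $(\hat\theta,\lambda)$, which are those in the bonus. Let $w_h^*$ be the widths of $(\theta^*,\mu)$, with matrices $U_h^*$. Put
\[
W=\Big(\sum_{h<H}(w_h^*)^2\Big)^{1/2},\qquad \Gamma=\alpha\sqrt H\,\Big(1+\frac{3Q\kappa(\mu)}{\sqrt\lambda}\Big).
\]

\begin{lemma}\label{lem:bonus}
If $\hat\theta$ and $\theta^*$ are close, then for every policy $\pi$ and every $t>0$,
\[
\text{\rm(a)}\quad\norm{\bbP_{\hat\theta}^\pi-\bbP_{\theta^*}^\pi}_1\le4\,\bbE_{\hat\theta}^\pi[b],\qquad\qquad
\text{\rm(b)}\quad\bbP_{\hat\theta}^\pi(b>t)\le\frac\Gamma t\,\bbE_{\theta^*}^\pi[W].
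\]
\end{lemma}
\begin{proof}
(a) Let $\sigma$ be the first $h<H$ with $\alpha^2\sum_{j\le h}\hat w_j^2\ge1$, or $H$ if there is none. Then $\alpha(\sum_{h<\sigma}\hat w_h^2)^{1/2}\le b$, and $b=1$ whenever $\sigma<H$. Apply Lemma~\ref{lem:sim}(b) with $(\theta,\theta')=(\hat\theta,\theta^*)$ and regularizer $\lambda$, keeping only the histories of length $H$. Since $\calR'_H$ is the identity,
\[
\sum_{\tau_H:\,\sigma=H}\big|\bbP_{\hat\theta}^\pi(\tau_H)-\bbP_{\theta^*}^\pi(\tau_H)\big|\le\bbE_{\hat\theta}^\pi[b].
\]
Therefore
\[
\tfrac12\norm{\bbP_{\hat\theta}^\pi-\bbP_{\theta^*}^\pi}_1=\sum_{\tau_H}\big(\bbP_{\hat\theta}^\pi(\tau_H)-\bbP_{\theta^*}^\pi(\tau_H)\big)_+\le\bbE_{\hat\theta}^\pi[b]+\bbP_{\hat\theta}^\pi(\sigma<H)\le2\,\bbE_{\hat\theta}^\pi[b].
\]

(b) Now use Lemma~\ref{lem:sim} with $(\theta,\theta')=(\theta^*,\hat\theta)$ and regularizer $\mu$, and write $\kappa=\kappa(\mu)$. Consider the seminorm $n_h(f)=\norm{T_hf}_{\hat U_h^{-1}}$, for which $n_h(\hat p(\tau,\cdot))=\hat p(\tau)\hat w_h(\tau)$. It satisfies
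\[
n_h(f)\le\frac Q{\sqrt\lambda}\norm{f},\qquad n_h\Big(\sum_ic_i\,\hat p(\cdot\mid\tau_h^i)\Big)\le\norm{c}_2 .
\]
The first bound follows from \eqref{eq:T}. The second holds because the matrix $\Psi$ with columns $\bar\psi_{\hat\theta}(\tau_h^i)$ has $\Psi\Psi^\top\preceq\hat U_h$. Combining them with Lemma~\ref{lem:sim}(a) gives
\begin{equation}\label{eq:n}
n_h\big(\calR'_h\,p^*(\cdot\mid\tau)\big)\le\big(1+Q\kappa/\sqrt\lambda\big)\,w_h^*(\tau).
\end{equation}
Let $\sigma$ be the first $h<H$ with $\hat w_h>t/(\alpha\sqrt H)$, or $H$ if there is none. If $b>t$, then $\sigma<H$. With both sums taken over the $\tau\in[\sigma]$ of length less than $H$,
\begin{align*}
\frac{t}{\alpha\sqrt H}\,\bbP_{\hat\theta}^\pi(b>t)
&\le\sum_\tau\pi(\tau)\,n_{|\tau|}\big(\hat p(\tau,\cdot)\big)\\
&\le\sum_\tau\pi(\tau)\Big[n_{|\tau|}\big(\calR'_{|\tau|}\,p^*(\tau,\cdot)\big)+\frac Q{\sqrt\lambda}\norm{\hat p(\tau,\cdot)-\calR'_{|\tau|}\,p^*(\tau,\cdot)}\Big]\\
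&\le\Big(1+\frac{Q\kappa}{\sqrt\lambda}\Big)\bbE_{\theta^*}^\pi[W]+\frac{2Q\kappa}{\sqrt\lambda}\,\bbE_{\theta^*}^\pi[W].
\end{align*}
The last line uses \eqref{eq:n} and $w_\sigma^*\le W$ for the first term, and Lemma~\ref{lem:sim}(b) for the second.
\end{proof}

\subsection{Completing the Proof}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Correctness.} Suppose the algorithm stops in a round where $\hat\theta$ and $\theta^*$ are close. Lemma~\ref{lem:bonus}(a) gives $\norm{\bbP_{\hat\theta}^\pi-\bbP_{\theta^*}^\pi}_1\le\epsilon$ for all $\pi$. Values in the two models then differ by at most $\epsilon/2$, so the returned policy is $\epsilon$-optimal.

Let $\mathcal E_k$ be the event that, in each of the first $k$ rounds, the two models are close and the algorithm does not stop. By Lemma~\ref{lem:mle}, it remains to show that $\bbP(\mathcal E_{K_0})\le\delta/3$.

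\textbf{The size of $\Gamma$.} The choice of parameters gives $1\le\kappa(\mu)\le13AQ\sqrt\beta/\gamma$ and $\sqrt\lambda\le AQ\sqrt\beta$. It also places $\alpha/\sqrt\lambda$ between $2$ and $26$ times $Q\sqrt{dH}/\gamma^2$. Since $\Gamma=(\alpha/\sqrt\lambda)\sqrt H\,(\sqrt\lambda+3Q\kappa(\mu))$, we get
\begin{equation}\label{eq:Gamma}
\frac Q{\sqrt\mu}\le\Gamma\le\frac{1040\,AQ^3H\sqrt{d\beta}}{\gamma^3}.
\end{equation}

\textbf{Progress in one round.} Condition on the first $k$ rounds and suppose that $\mathcal E_k$ holds. Write $\bbE^*$ for $\bbE_{\theta^*}^{\pi^k}$. Integrating Lemma~\ref{lem:bonus}(b) over $t\in[\epsilon/8,1]$ gives
\[
\frac\epsilon4<\bbE_{\hat\theta}^{\pi^k}[b]\le\frac\epsilon8+\Gamma\log(8/\epsilon)\,\bbE^*[W],\qquad\text{so}\qquad\bbE^*[W]>s:=\frac{\epsilon}{8\Gamma\log(8/\epsilon)} .
\]
Put $y_h=(w_h^*)^2/(1+(w_h^*)^2)$ and $y=\sum_hy_h$. By \eqref{eq:T} and \eqref{eq:Gamma}, $w_h^*\le Q/\sqrt\mu\le1/s$. If $w_h^*\le1$ then $(w_h^*)^2\le2y_h$, and otherwise $w_h^*\le2y_h/s$. Hence
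\[
W\le\sqrt{2y}+2y/s\le s/2+3y/s,\qquad\text{and so}\qquad\bbE^*[y]\ge s^2/6 .
\]

\textbf{The potential.} Let $\Phi_k=\prod_{h<H}\det(U_h^*/\mu)$, computed in round $k$. The true features at time $h$ have Euclidean norm at most $Q$ and span at most $r$ dimensions. Therefore
\[
1\le\Phi_k\le(1+KQ^2/\mu)^{rH}.
\]
Round $k+1$ draws the histories $\tau_h^{k+1}$ independently from $\bbP_{\theta^*}^{\pi^k}$. It multiplies the $h$-th determinant by $1+w_h^*(\tau_h^{k+1})^2$. Thus, on $\mathcal E_k$,
\[
\bbE\big[\Phi_k/\Phi_{k+1}\,\big|\,\text{first $k$ rounds}\big]=\prod_{h<H}\big(1-\bbE^*[y_h]\big)\le e^{-s^2/6}.
\]
The events $\mathcal E_k$ decrease, so induction gives $\bbE[\mathbf 1_{\mathcal E_k}/\Phi_k]\le e^{-(k-1)s^2/6}$. It follows that, for $k\le K$,
\[
\bbP(\mathcal E_k)\le(1+KQ^2/\mu)^{rH}\,e^{-(k-1)s^2/6}.
\]
This is at most $\delta/3$ once
\[
k\ge1+\frac{384\,\Gamma^2\log^2(8/\epsilon)}{\epsilon^2}\Big(rH\log(1+KQ^2/\mu)+\log(3/\delta)\Big).
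\]
By \eqref{eq:Gamma}, $k=K_0$ satisfies this inequality when $C$ is large enough.
\end{proof}

\end{document}
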